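\documentclass[10pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Sph}{\mathbb S}
\newcommand{\W}{\mathbb W}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lagr}{{\rm L}}
\newcommand{\CII}{{\rm C}^{1,1}}
\newcommand{\FDer}{{\rm D}}
\newcommand{\nullv}{{\bf 0}}
\newcommand{\bx}{{\bf x}}
\newcommand{\ball}[2]{{\rm B}({#1};{#2})}
\newcommand{\NCone}[2]{{\rm N}({#1};{#2})}
\newcommand{\VOP}{(\mathcal{VOP})}
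\newcommand{\VOPe}{(\mathcal{VOP}_{x_0,\epsilon})}

\title{\bf Localizing Vector Optimization Problems\\ beyond the Polyak Convexity Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Uderzo states that a vector optimization problem, restricted to a small ball, has a solution that maximizes a Lagrangian function over the whole ball. It requires $\CII$ data, a surjective joint derivative of objective and constraint, and a modulus of convexity with quadratic growth. We weaken all three hypotheses, to semiconcave data, an error bound together with a first-order gain in one scalarization, and a local growth condition on a reflexive space. The conclusion is strengthened to a quadratic estimate for the Lagrangian. Under uniform versions of the hypotheses, which are still implied by the original ones, all solutions are obtained in this way. The geometric assumptions of both results are shown to be necessary. As a consequence, Polyak's convexity principle holds only in spaces with modulus of convexity of power type 2, which answers a question of Banakh, Banakh, Plichko and Prykarpatsky. An application is given to exchange economies whose consumption sets may have empty interior.
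\end{abstract}

\noindent{\bf Mathematics Subject Classification (2020):}
Primary: 90C29; Secondary: 46B20, 49J52, 90C48, 91B15.

\medskip

\noindent{\bf Key words:} local programming; modulus of convexity; semiconcavity; error bound; Lagrangian function; vector optimization; competitive equilibrium.

\section{Introduction}

Polyak \cite{Poly01} discovered that a $\CII$ mapping between Hilbert spaces, whose derivative at a point is onto, transforms small balls around that point into convex sets. He deduced that nonconvex programs, once restricted to such balls, obey the duality theory of convex programming. His convexity principle was extended to Banach spaces with modulus of convexity of power type 2 in \cite{BBPP12} and \cite{Uder13a}. On this basis Uderzo \cite[Theorem 3.1]{Uder13} proved a localization theorem for the maximization of a vector mapping $h$ under a constraint $g(x)\in C$. Suppose that the domain space is of the above kind, the range spaces are reflexive, the data are $\CII$, and $\FDer(h,g)(x_0)$ is onto at a feasible point $x_0$. Then the restriction of the problem to any sufficiently small ball around $x_0$ has a solution on the sphere, and this solution maximizes a Lagrangian function over the ball.

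Later work enlarged the scope of the convexity principle. Smooth perturbations of metrically regular convex multifunctions were treated in \cite{Uder15}, with an application to unconstrained set-valued optimization. Balls were replaced by uniformly convex sets in \cite{Uder17}, and the preservation of strong convexity in Hilbert spaces was studied in \cite{Ivan20}. These results retain a $\CII$ hypothesis and a covering hypothesis. For a smooth mapping $(h,g)$ the covering hypothesis is restrictive: in $\R^n$ it allows at most $n$ objectives and constraints altogether. As to the geometry of the space, Rei{\ss}ig \cite{Reis07} showed that the principle fails in the plane with the $p$-norm, $p>2$. Whether it forces power type 2 in general was asked in \cite[Problem 5.1]{BBPP12}.

The aim of this paper is to prove the localization theorem without the convexity principle, and to determine the spaces in which it holds. Our data may be nonsmooth, and the image of a ball under $(h,g)$ need not be convex. The only qualification of the constraint is an error bound. Two different classes of spaces emerge. The existence of {\em one} solution maximizing a Lagrangian corresponds to reflexivity and a local form of power type 2. The same property for {\em all} solutions corresponds to power type 2 itself, and so does Polyak's principle. In particular, our main theorem holds in some spaces where that principle is false.

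The proof uses exact penalization \cite{Clar83} and a minimax argument in the manner of Fan \cite{Fan53}. It also uses two classical ideas: rotundity of the feasible set makes optimizing sequences converge \cite{Poly66}, and strong convexity of a set can compensate for weak convexity of a function \cite{Vial83} (see also \cite{DudOsi21}).

Section \ref{Sect:2} collects the tools. Section \ref{Sect:3} contains the main theorem and the description of the solution set. The converse results are proved in Section \ref{Sect:4}, and Section \ref{Sect:5} treats an exchange economy.

\section{Mathematical preliminaries}\label{Sect:2}

All Banach spaces are real. We write $\ball{x}{r}$ for a closed ball, $\B$ for the closed unit ball and $\Sph$ for the unit sphere. For a nonempty closed convex set $C\subseteq\Y$, the normal cone at $y\in C$ is $\NCone{y}{C}$, and $C^\flat$ is the convex cone of all $y^*\in\Y^*$ that are bounded below on $C$. By the separation theorem,
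\begin{equation}\label{eq:dist}
-\dist(y,C)=\inf\left\{\langle y^*,y\rangle-\inf_C y^*:\ y^*\in C^\flat,\ \|y^*\|\le1\right\},\quad\forall y\in\Y.
\end{equation}

A Banach space $\X$ satisfies the {\em quadratic growth condition}, or has modulus of convexity of power type 2, if there is $\kappa>0$ such that
\begin{equation}\label{eq:qg}
\left\|\frac{x+z}{2}\right\|\le1-\kappa\|x-z\|^2
\end{equation}
for all $x,z\in\B$. Examples are Hilbert spaces and $L^p$ with $1<p\le2$. Such spaces are uniformly convex, hence reflexive (see \cite{Megg98}).

\begin{definition}\label{def:lqg}
A Banach space satisfies the {\em local quadratic growth condition} if for every $u\in\Sph$ there are $\rho,\kappa>0$ such that \eqref{eq:qg} holds for all $x,z\in\B\cap\ball{u}{\rho}$.
\end{definition}

\begin{remark}\label{rem:lqg}
After a reduction of $\rho$ and $\kappa$, inequality \eqref{eq:qg} then holds for all $x\in\B\cap\ball{u}{\rho}$ and {\em all} $z\in\B$. Indeed, assume $\rho\le1$, and let $x\in\B\cap\ball{u}{\rho/2}$, $z\in\B$ and $t=\rho/4$. The function $f(s)=1-\|x+s(z-x)\|$ is concave and nonnegative on $[0,1]$. Applying the definition to $x$ and $x+t(z-x)$ gives
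$$f(1/2)\ge\tfrac12f(t/2)\ge\tfrac12\kappa t^2\|x-z\|^2.$$
\end{remark}

\begin{example}\label{ex:space}
The local condition does not imply uniform convexity. Give $\ell^2$ the equivalent norm defined by
$$\|x\|^2=\sum_{n\ge1}2^{-n}\max\Big\{4\|x\|_\infty^2,\ \|x\|_2^2+n\sum_{j\le n}x_j^2\Big\}.$$
For $u\in\Sph$ there is $n$ such that the $n$-th maximum equals its second entry throughout a ball around $u$. All the other terms are convex. Hence, for $x,z\in\B$ in that ball,
$$\|(x+z)/2\|^2\le1-2^{-n-2}\|x-z\|_2^2,$$
which yields the local condition. On the other hand, if $(b_k)$ is the canonical basis, then $\|b_k\pm b_{k+1}\|\to2$ and $\|b_k\|\to2$. So the norm is not uniformly convex.
\end{example}

A real function $f$ on a ball $U$ is {\em $M$-semiconcave} if
$$f((1-t)x+tz)\ge(1-t)f(x)+tf(z)-Mt(1-t)\|x-z\|^2,\quad\forall x,z\in U,\ t\in[0,1].$$
Concave functions and $\CII$ functions are semiconcave. The constants add under sums, and a finite-valued infimum of $M$-semiconcave functions is $M$-semiconcave.

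\begin{remark}\label{rem:dd}
Let $f$ be Lipschitz and $M$-semiconcave on $U$, and let $x\in\inte U$. By the defining inequality, $t^{-1}(f(x+te)-f(x))-Mt\|e\|^2$ is nonincreasing in $t>0$. Thus the one-sided directional derivative $f'(x;e)$ exists, and
\begin{equation}\label{eq:dd}
f'(x;z-x)\ge f(z)-f(x)-M\|z-x\|^2,\quad\forall z\in U.
\end{equation}
The function $f'(x;\cdot)$ is Lipschitz and positively homogeneous. It is also concave, hence superadditive, because the error in the semiconcavity inequality for $x+te_1$ and $x+te_2$ is $O(t^2)$.
\end{remark}

We also recall the Lyusternik--Graves theorem (see \cite[Theorem 1.57]{Mord06}). If $f$ is strictly differentiable at $x_0$ and $\FDer f(x_0)$ is onto, there is $\tau>0$ such that $\dist(x,f^{-1}(y))\le\tau\|f(x)-y\|$ for all $(x,y)$ near $(x_0,f(x_0))$.

\section{A localization property without surjectivity}\label{Sect:3}

Let $\X\ne\{\nullv\}$, $\W$ and $\Y$ be Banach spaces. Let $K\subseteq\W$ be a closed convex pointed cone, $K\neq\{\nullv\}$, and let $C\subseteq\Y$ be nonempty, closed and convex. Given $h:\X\to\W$ and $g:\X\to\Y$, we study
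$$K\hbox{-}\max\ h(x)\quad\hbox{subject to}\quad g(x)\in C.\leqno\VOP$$
Fix a point $x_0$ of the feasible region $R=g^{-1}(C)$, and put $B_t=\ball{x_0}{t}$ and $R_t=R\cap B_t$. Only the values of $h$ and $g$ near $x_0$ will matter. The {\em $\epsilon$-localization} $\VOPe$ is the same problem with feasible region $R_\epsilon$. Thus $\bar x\in R_\epsilon$ solves it if
$$h(R_\epsilon)\cap(h(\bar x)+K)=\{h(\bar x)\}.$$

Let $K^\oplus$ be the cone of functionals that are nonnegative on $K$, and $K_1^\oplus$ the set of its elements of norm one. The Lagrangian function is
$$\Lagr(w^*,y^*;x)=\langle w^*,h(x)\rangle+\langle y^*,g(x)\rangle.$$
A solution $\bar x$ to $\VOPe$ is {\em supported} if it maximizes $\Lagr(w^*,y^*;\cdot)$ over $B_\epsilon$ for some $w^*\in K_1^\oplus$ and some $y^*\in-\NCone{g(\bar x)}{C}$.

We use the following hypotheses, in which $r_0,\ell,\nu,\tau$ are positive constants.
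\begin{itemize}
\item[$({\bf H}_1)$] On $B_{r_0}$ the mappings $h$ and $g$ are $\ell$-Lipschitz, $\langle w^*,h(\cdot)\rangle$ is $\nu\|w^*\|$-semiconcave for each $w^*\in K^\oplus$, and $\langle y^*,g(\cdot)\rangle$ is $\nu\|y^*\|$-semiconcave for each $y^*\in C^\flat$.
\item[$({\bf H}_2)$] $\dist(x,R)\le\tau\dist(g(x),C)$ for every $x\in B_{r_0}$.
\end{itemize}
For finitely many Lipschitz objectives and constraints, $({\bf H}_1)$ allows semiconcave objectives, inequalities $g_j\ge0$ with $g_j$ semiconcave, and $\CII$ equations. The error bound $({\bf H}_2)$ is also known as metric subregularity. For smooth $g$ it follows from Robinson's constraint qualification \cite{Robi76}, and it is strictly weaker (see Section \ref{Sect:5}).

The gain available near $x_0$ is measured by
$$v(w^*,t)=\sup_{x\in R_t}\langle w^*,h(x)-h(x_0)\rangle$$
and by the two rates
$$\overline\sigma=\limsup_{t\downarrow0}\ \sup_{w^*\in K_1^\oplus}\frac{v(w^*,t)}{t},\qquad
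\underline\sigma=\limsup_{t\downarrow0}\ \inf_{w^*\in K_1^\oplus}\frac{v(w^*,t)}{t}.$$
Clearly $0\le\underline\sigma\le\overline\sigma$. By \eqref{eq:dist}, $\overline\sigma=0$ means that
$$\dist(h(x)-h(x_0),-K)=o(\|x-x_0\|)\quad\hbox{as }x\to x_0\hbox{ in }R.$$
If $K=\R^n_+$, then $\overline\sigma>0$ as soon as one objective can be increased at a linear rate, whatever happens to the others. If all of them can be so increased simultaneously, then $\underline\sigma>0$.

We call $\VOP$ {\em regular} at $x_0$ if $h$ and $g$ are $\CII$ near $x_0$ and $\FDer(h,g)(x_0)$ is onto. This is the hypothesis on the data in \cite[Theorem 3.1]{Uder13}.

\begin{proposition}\label{pro:reg}
If $\VOP$ is regular at $x_0$, then $({\bf H}_1)$ and $({\bf H}_2)$ hold, and $\underline\sigma>0$.
\end{proposition}

\begin{proof}
Hypothesis $({\bf H}_1)$ follows from Taylor's formula. Since $\FDer g(x_0)$ is onto, the Lyusternik--Graves theorem gives $\dist(x,R)\le\tau\|g(x)-y\|$ for $x$ near $x_0$ and $y\in C$ near $g(x_0)$. For $x$ close enough to $x_0$, only such $y$ matter in computing $\dist(g(x),C)$, whence $({\bf H}_2)$. The same theorem, applied to $(h,g)$ with right-hand sides $(w,g(x_0))$, provides $\sigma>0$ such that $h(R_t)\supseteq\ball{h(x_0)}{\sigma t}$ for small $t$. Thus $\underline\sigma\ge\sigma$.
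\end{proof}

The main result is the following.

\begin{theorem}\label{thm:main}
Let $x_0\in R$. Suppose that:

\noindent $(i)$ $\X$ is reflexive and satisfies the local quadratic growth condition;

\noindent $(ii)$ hypotheses $({\bf H}_1)$ and $({\bf H}_2)$ hold;

\noindent $(iii)$ $\overline\sigma>0$.

\noindent Then there are $w^*\in K_1^\oplus$ and $c,\epsilon_0>0$ with the following property. For each $\epsilon\in(0,\epsilon_0]$, problem $\VOPe$ has a solution $x_\epsilon\in\bd B_\epsilon$, and there is $y_\epsilon^*\in\Y^*$ such that
\begin{equation}\label{eq:mult}
-y_\epsilon^*\in\NCone{g(x_\epsilon)}{C},\qquad\|y_\epsilon^*\|\le5\tau\ell,
\end{equation}
\begin{equation}\label{eq:growth}
\Lagr(w^*,y_\epsilon^*;x)\le\Lagr(w^*,y_\epsilon^*;x_\epsilon)-\frac c\epsilon\|x-x_\epsilon\|^2,\quad\forall x\in B_\epsilon.
\end{equation}
Moreover, $(x_\epsilon-x_0)/\epsilon$ converges in norm as $\epsilon\downarrow0$. Conversely, these conclusions imply $(iii)$.
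\end{theorem}

The proof needs two lemmas, in which $({\bf H}_1)$ and $({\bf H}_2)$ are assumed. In the lemmas and in the remaining proofs of this section we translate so that $x_0=\nullv$ and $h(x_0)=\nullv$. Put
$$d(x)=\dist(g(x),C),\qquad\gamma=5\tau\ell,\qquad M=(1+\gamma)\nu,$$
and, for a given $w^*\in K_1^\oplus$,
$$F(x)=\langle w^*,h(x)\rangle-\gamma d(x).$$
By \eqref{eq:dist}, $-d$ is $\nu$-semiconcave on $B_{r_0}$. Hence $F$ is Lipschitz and $M$-semiconcave there. The first lemma shows that the error bound survives localization, with a constant independent of the radius.

\begin{lemma}\label{lem:pen}
If $0<\epsilon\le\min\{r_0,1/(2\tau\nu)\}$, then for every $x\in B_\epsilon$
$$\dist(x,R_\epsilon)\le4\tau d(x)\qquad\hbox{and}\qquad F(x)\le v(w^*,\epsilon)-\tau\ell d(x).$$
Consequently $\sup_{B_\epsilon}F=v(w^*,\epsilon)$, and every maximizer of $F$ over $B_\epsilon$ belongs to $R$.
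\end{lemma}

\begin{proof}
If $2\tau d(x)\ge\epsilon$, the first estimate holds because $\nullv\in R_\epsilon$. Otherwise, take $t$ with $2\tau d(x)/\epsilon<t\le1$. Semiconcavity gives $d((1-t)x)\le d(x)+\nu t\epsilon^2$, so
$$\dist((1-t)x,R)\le\tau d(x)+\tau\nu t\epsilon^2<t\epsilon.$$
A point of $R$ within distance $t\epsilon$ of $(1-t)x$ lies in $B_\epsilon$, at distance at most $2t\epsilon$ from $x$. Letting $t\downarrow2\tau d(x)/\epsilon$ proves the first estimate. It implies $\langle w^*,h(x)\rangle\le v(w^*,\epsilon)+4\tau\ell d(x)$, which is the second one. The last assertion follows, as $F=\langle w^*,h(\cdot)\rangle$ on $R$.
\end{proof}

\begin{lemma}\label{lem:core}
Let $w^*\in K_1^\oplus$, and let $\sigma,\kappa,r,\epsilon$ be positive numbers with
\begin{equation}\label{eq:r}
r\le\min\Big\{r_0,\frac{\sigma}{16M}\Big\},\qquad v(w^*,r)>\sigma r,
\end{equation}
\begin{equation}\label{eq:eps}
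\epsilon\le\min\Big\{\frac{\sigma r}{4\ell},\frac1{2\tau\nu},\frac{\sigma\kappa}{4M}\Big\}.
\end{equation}
Suppose that every $x\in B_\epsilon$ with $F(x)>v(w^*,\epsilon)-\epsilon^2$ satisfies
\begin{equation}\label{eq:room}
\left\|\frac{x+z}2\right\|\le\epsilon-\frac\kappa\epsilon\|x-z\|^2,\quad\forall z\in B_\epsilon.
\end{equation}
Then \eqref{eq:mult} and \eqref{eq:growth} hold, with $c=\sigma\kappa/4$, for some $x_\epsilon\in R\cap\bd B_\epsilon$ and some $y^*_\epsilon\in\Y^*$.
\end{lemma}

\begin{proof}
Write $v=v(w^*,\epsilon)$, and choose $\xi\in R_r$ with $F(\xi)>\sigma r$. Then $\sigma<\ell$, so $\epsilon<r/4$. For $m\in B_\epsilon$ we have $F(m)\le\ell\epsilon\le\sigma r/4$ and $\|\xi-m\|\le2r$. Since $4Mr^2\le\sigma r/4$, it follows that
\begin{equation}\label{eq:ascent}
F(\xi)-F(m)-M\|\xi-m\|^2\ge\frac{\sigma r}2,\quad\forall m\in B_\epsilon.
\end{equation}

{\em Step 1: existence.} Let $x\in B_\epsilon$ satisfy \eqref{eq:room}, let $z\in B_\epsilon$, and put
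\begin{equation}\label{eq:theta}
m=\frac{x+z}2,\qquad\theta=\frac{\kappa\|x-z\|^2}{2r\epsilon}.
\end{equation}
Then $\|m\|+2r\theta\le\epsilon$. In particular $\theta\le1$ and $m+\theta(\xi-m)\in B_\epsilon$. Lemma \ref{lem:pen}, semiconcavity and \eqref{eq:ascent} give
$$v\ge F(m+\theta(\xi-m))\ge F(m)+\frac{\theta\sigma r}2\ge\frac{F(x)+F(z)}2+\Big(\frac{\sigma\kappa}{4\epsilon}-\frac M4\Big)\|x-z\|^2.$$
The last coefficient is positive by \eqref{eq:eps}. Therefore a maximizing sequence for $F$ on $B_\epsilon$ is a Cauchy sequence. Its limit $x_\epsilon$ satisfies $F(x_\epsilon)=v$, and it is feasible by Lemma \ref{lem:pen}.

{\em Step 2: choice of the multiplier.} Let $\Gamma=\{y^*\in C^\flat:\|y^*\|\le\gamma\}$ and
$$\Lambda_{y^*}(x)=\Lagr(w^*,y^*;x)-\inf_Cy^*.$$
For $y^*\in\Gamma$ this function is Lipschitz and $M$-semiconcave on $B_{r_0}$, and $F=\inf_{y^*\in\Gamma}\Lambda_{y^*}$ by \eqref{eq:dist}. For fixed $x$, it is convex and weak$^*$ lower semicontinuous in $y^*\in\Y^*$, with value $+\infty$ outside $C^\flat$. So the sets
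$$E(x,\eta)=\{y^*\in\Gamma:\ \Lambda_{y^*}(x)\le v+M\|x-x_\epsilon\|^2+\eta\},\qquad x\in B_\epsilon,\ \eta>0,$$
are weak$^*$ compact. We claim that they have a common point.

If not, then $\bigcap_{i=1}^kE(x_i,\eta)=\varnothing$ for some $x_1,\dots,x_k\in B_\epsilon$ and $\eta>0$. Consider the set of all $\alpha\in\R^k$ for which there is $y^*\in\Gamma$ with
$$\alpha_i\ge\Lambda_{y^*}(x_i)-M\|x_i-x_\epsilon\|^2,\quad i=1,\dots,k.$$
It is nonempty, convex and disjoint from $(-\infty,v+\eta]^k$. Separation in $\R^k$ gives $\lambda_i\ge0$, with sum one, such that
$$\sum_i\lambda_i\big(\Lambda_{y^*}(x_i)-M\|x_i-x_\epsilon\|^2\big)\ge v+\eta,\quad\forall y^*\in\Gamma.$$
For $t\in(0,1)$ put $z_i=x_\epsilon+t(x_i-x_\epsilon)$. These points of $B_\epsilon$ form a set of diameter at most $2t\epsilon$. By repeated use of semiconcavity, and since $\Lambda_{y^*}(x_\epsilon)\ge v$, every $y^*\in\Gamma$ satisfies
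\begin{align*}
\Lambda_{y^*}\Big(\sum_i\lambda_iz_i\Big)&\ge\sum_i\lambda_i\Lambda_{y^*}(z_i)-kM\epsilon^2t^2\\
&\ge(1-t)v+t\sum_i\lambda_i\big(\Lambda_{y^*}(x_i)-M\|x_i-x_\epsilon\|^2\big)-kM\epsilon^2t^2\\
&\ge v+t\eta-kM\epsilon^2t^2.
\end{align*}
Taking the infimum over $\Gamma$ gives $F(\sum_i\lambda_iz_i)>v$ for small $t$, a contradiction.

Let $y_\epsilon^*$ be a common point, and write $\Lambda=\Lambda_{y_\epsilon^*}$. Then
\begin{equation}\label{eq:weak}
\Lambda(x)\le v+M\|x-x_\epsilon\|^2,\quad\forall x\in B_\epsilon.
\end{equation}
At $x=x_\epsilon$ this reads $\langle y_\epsilon^*,g(x_\epsilon)\rangle\le\inf_Cy_\epsilon^*$. As $g(x_\epsilon)\in C$, we obtain \eqref{eq:mult} and $\Lambda(x_\epsilon)=v$.

{\em Step 3: global maximality.} By \eqref{eq:weak}, $\Lambda'(x_\epsilon;e-x_\epsilon)\le0$ for every $e\in B_\epsilon$. On the other hand, \eqref{eq:dd}, \eqref{eq:ascent} and $\Lambda(\xi)\ge F(\xi)$ give
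$$\Lambda'(x_\epsilon;\xi-x_\epsilon)\ge\sigma r/2.$$
Hence $x_\epsilon\in\bd B_\epsilon$. Given $z\in B_\epsilon$, define $m$ and $\theta$ by \eqref{eq:theta} with $x=x_\epsilon$. The point $e=m+\theta(\xi-x_\epsilon)$ lies in $B_\epsilon$. By superadditivity and \eqref{eq:dd},
\begin{align*}
0&\ge\tfrac12\Lambda'(x_\epsilon;z-x_\epsilon)+\theta\Lambda'(x_\epsilon;\xi-x_\epsilon)\\
&\ge\tfrac12\big(\Lambda(z)-v-M\|z-x_\epsilon\|^2\big)+\frac{\sigma\kappa}{4\epsilon}\|z-x_\epsilon\|^2.
\end{align*}
Since $M\le\sigma\kappa/(4\epsilon)$, this yields \eqref{eq:growth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\sigma\in(0,\overline\sigma)$, and choose $r$ and $w^*\in K_1^\oplus$ satisfying \eqref{eq:r}. We have to verify \eqref{eq:room} for small $\epsilon$.

The function $p=F'(\nullv;\cdot)$ is continuous, concave and positively homogeneous. By reflexivity it attains its maximum $s$ over $\B$ at some point $u$. If $\xi\in R_r$ and $F(\xi)>\sigma r$, then $p(\xi)\ge\sigma r-Mr^2>0$ by \eqref{eq:dd}. Thus $s>0$ and $u\in\Sph$. Take $\rho$ and $\kappa$ for this $u$ as in Remark \ref{rem:lqg}. For every $e\in\B$,
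$$\frac{s+p(e)}2\le p\Big(\frac{u+e}2\Big)\le s\big(1-\kappa\|u-e\|^2\big),$$
that is, $2s\kappa\|u-e\|^2\le s-p(e)$.

Now let $\epsilon$ satisfy \eqref{eq:eps}, and let $x\in B_\epsilon$ be such that $F(x)>v(w^*,\epsilon)-\epsilon^2$. By \eqref{eq:dd} and Lemma \ref{lem:pen},
$$p(x)\ge F(x)-M\epsilon^2\ge F(\epsilon u)-(1+M)\epsilon^2.$$
It follows that
\begin{equation}\label{eq:direction}
2s\kappa\left\|u-\frac x\epsilon\right\|^2\le s-\frac{F(\epsilon u)}\epsilon+(1+M)\epsilon.
\end{equation}
The right-hand side does not depend on $x$ and tends to zero with $\epsilon$. So, for small $\epsilon$, all such $x$ satisfy $\|x/\epsilon-u\|\le\rho$, and hence \eqref{eq:room}. Lemma \ref{lem:core} now provides $x_\epsilon$ and $y^*_\epsilon$, and \eqref{eq:direction} shows that $x_\epsilon/\epsilon\to u$.

For feasible $x$, \eqref{eq:mult} gives $\langle y_\epsilon^*,g(x)-g(x_\epsilon)\rangle\ge0$. Thus \eqref{eq:growth} implies
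\begin{equation}\label{eq:scalar}
\langle w^*,h(x)\rangle\le\langle w^*,h(x_\epsilon)\rangle-\frac c\epsilon\|x-x_\epsilon\|^2,\quad\forall x\in R_\epsilon.
\end{equation}
If $x\in R_\epsilon$ and $h(x)\in h(x_\epsilon)+K$, this forces $x=x_\epsilon$. Hence $x_\epsilon$ solves $\VOPe$.

For the converse, note that \eqref{eq:scalar} was derived from \eqref{eq:mult} and \eqref{eq:growth} alone. At $x=x_0$ it gives $v(w^*,\epsilon)\ge c\epsilon$, so $\overline\sigma\ge c$.
\end{proof}

With uniform hypotheses one obtains the entire solution set.

\begin{theorem}\label{thm:front}
Let $x_0\in R$. Suppose that:

\noindent $(i)$ $\X$ satisfies the quadratic growth condition;

\noindent $(ii)$ hypotheses $({\bf H}_1)$ and $({\bf H}_2)$ hold;

\noindent $(iii)$ $\underline\sigma>0$.

\noindent Then there are $c,\epsilon_0>0$ such that, for each $\epsilon\in(0,\epsilon_0]$:

\noindent $(a)$ for every $w^*\in K_1^\oplus$, the function $\langle w^*,h(\cdot)\rangle$ has a unique maximizer $x_\epsilon(w^*)$ over $R_\epsilon$; it lies on $\bd B_\epsilon$ and satisfies \eqref{eq:mult} and \eqref{eq:growth} with a suitable multiplier;

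\noindent $(b)$ $\|x_\epsilon(w_1^*)-x_\epsilon(w_2^*)\|\le\frac{\ell\epsilon}{2c}\|w_1^*-w_2^*\|$ for all $w_1^*,w_2^*\in K_1^\oplus$;

\noindent $(c)$ the set $h(R_\epsilon)-K$ is closed and convex;

\noindent $(d)$ the solution set of $\VOPe$ is $\{x_\epsilon(w^*):w^*\in K_1^\oplus\}$; in particular, every solution is supported.
\end{theorem}

\begin{proof}
Fix $\sigma\in(0,\underline\sigma)$. A single $r$ satisfies \eqref{eq:r} for all $w^*\in K_1^\oplus$, and \eqref{eq:room} holds on all of $B_\epsilon$ with the constant $\kappa$ of the space. Let $\epsilon_0$ be the right-hand side of \eqref{eq:eps} and $c=\sigma\kappa/4$. Lemma \ref{lem:core} and \eqref{eq:scalar} give $(a)$.

Write $x_i=x_\epsilon(w_i^*)$. Adding the two corresponding inequalities \eqref{eq:scalar} gives
$$\frac{2c}\epsilon\|x_1-x_2\|^2\le\langle w_1^*-w_2^*,h(x_1)-h(x_2)\rangle\le\ell\|w_1^*-w_2^*\|\,\|x_1-x_2\|,$$
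which proves $(b)$.

Let $A$ be the closed convex hull of $h(R_\epsilon)-K$. The functionals bounded above on $A$ are exactly those of $K^\oplus$. For $w^*\in K_1^\oplus$, inequality \eqref{eq:scalar} at $x=\nullv$ gives $\sup_Aw^*=v(w^*,\epsilon)\ge c\epsilon$. By separation, $A\supseteq c\epsilon\B$, so $A$ has nonempty interior.

Consequently, given $w\in\bd A$, there is $w^*\in K_1^\oplus$ with $\langle w^*,w\rangle=v(w^*,\epsilon)$. Put $\bar x=x_\epsilon(w^*)$. The point $w$ is a limit of points $w'=\sum_i\lambda_ih(z_i)-k$, where the sum is a convex combination, $z_i\in R_\epsilon$ and $k\in K$. By \eqref{eq:scalar},
$$\frac c\epsilon\sum_i\lambda_i\|z_i-\bar x\|^2\le\langle w^*,w-w'\rangle\le\|w-w'\|.$$
Therefore
$$\dist(w',h(\bar x)-K)\le\ell\sum_i\lambda_i\|z_i-\bar x\|\le\ell\Big(\frac\epsilon c\|w-w'\|\Big)^{1/2}.$$
Since $K$ is closed, $w\in h(\bar x)-K$.

Finally, fix $k_0\in K\setminus\{\nullv\}$. As $k_0\notin-K$, some element of $K^\oplus$ is positive at $k_0$. So, for each $w\in A$, the half-line $w+\R_+k_0$ leaves $A$, and hence meets $\bd A$. We conclude that
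$$A=\bigcup_{w^*\in K_1^\oplus}\big(h(x_\epsilon(w^*))-K\big)=h(R_\epsilon)-K,$$
which proves $(c)$. If $x$ solves $\VOPe$, this formula gives $w^*$ with $h(x_\epsilon(w^*))\in h(x)+K$. Then $h(x)=h(x_\epsilon(w^*))$, and $x=x_\epsilon(w^*)$ by uniqueness. Each $x_\epsilon(w^*)$ is a solution by \eqref{eq:scalar}, so $(d)$ holds.
\end{proof}

\begin{remark}
By Proposition \ref{pro:reg}, each of the two theorems contains \cite[Theorem 3.1]{Uder13}. They go further already in the Euclidean plane. For instance, take $x_0=\nullv$, no constraint, $K=\R^3_+$ and
$$h(x)=(x_1+x_2,\ x_1-x_2,\ x_1+x_2^2).$$
The derivative is not onto, and no disc has a convex image. Yet $\underline\sigma>0$, as one sees along the direction $(1,0)$, and Theorem \ref{thm:front} applies.
\end{remark}

\begin{example}
The exponents in $({\bf H}_1)$ and $({\bf H}_2)$ cannot be relaxed. Let $\X$ be the Euclidean plane, $x_0=\nullv$, $K=\R_+$ and $0<\alpha<1$. In both problems below, $(\epsilon,0)$ is the only solution to the $\epsilon$-localization.

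(i) Let $h(x)=x_1+|x_2|^{1+\alpha}$, $g(x)=x_2$ and $C=\{0\}$. The data are ${\rm C}^{1,\alpha}$ and $\FDer(h,g)(\nullv)$ is onto. At the point $(\sqrt{\epsilon^2-s^2},s)$ the Lagrangian equals $\epsilon+|s|^{1+\alpha}+y^*s+O(s^2)$.

(ii) Let $h(x)=x_1+x_2$, $g(x)=|x_2|^{1+\alpha}$ and $C=(-\infty,0]$. Here $({\bf H}_1)$ holds, together with a H\"older error bound of exponent $1/(1+\alpha)$. At the same point the Lagrangian equals $\epsilon+s+o(s)$.

In neither case is $s=0$ a maximum point, whatever $y^*$ is. So the solution is not supported.
\end{example}

\section{The spaces in which localization holds}\label{Sect:4}

The geometric hypotheses of Theorems \ref{thm:main} and \ref{thm:front} are necessary, even if one considers only regular problems and gives up the quadratic estimate.

\begin{theorem}\label{thm:conv1}
For a Banach space $\X$ the following are equivalent:

\noindent $(a)$ $\X$ is reflexive and satisfies the local quadratic growth condition;

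\noindent $(b)$ whenever a problem $\VOP$ on $\X$ is regular at $x_0$, problem $\VOPe$ has a supported solution for all sufficiently small $\epsilon$.

\noindent The equivalence remains true if $(b)$ is restricted to scalar objectives.
\end{theorem}

\begin{theorem}\label{thm:conv2}
For a Banach space $\X$ the following are equivalent:

\noindent $(a)$ $\X$ satisfies the quadratic growth condition;

\noindent $(b)$ whenever a problem $\VOP$ on $\X$ is regular at $x_0$, every solution to $\VOPe$ is supported for all sufficiently small $\epsilon$;

\noindent $(c)$ whenever $f:\X\to\X$ is $\CII$ and $\FDer f(\nullv)$ is onto, $f(\epsilon\B)$ is convex for all sufficiently small $\epsilon$.

\noindent If $(a)$ fails, there is a bijection of $\X$ which, like its inverse, is a continuous polynomial of degree two, and which maps no ball of positive radius centred at $\nullv$, open or closed, onto a convex set.
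\end{theorem}

Both proofs use one quadratic form that detects a whole sequence of almost flat chords of the unit ball. For $n\ge1$ set
$$\beta_n=6^{-n},\qquad\epsilon_n=8^{-n},\qquad\kappa_n=2^{-n-4}\beta_n^3\epsilon_n.$$

\begin{lemma}\label{lem:shear}
Let $m_n,e_n\in\X$ and $u_n^*\in\X^*$ satisfy, for every $n\ge1$,
\begin{equation}\label{eq:flat}
m_n\pm e_n\in\B,\quad1-\|m_n\|<\kappa_n\|e_n\|^2,\quad\|u_n^*\|=1,\quad\langle u_n^*,m_n\rangle=\|m_n\|.
\end{equation}
Let $a\in\B$ satisfy $\langle u_n^*,a\rangle\ge\beta_n$ for all $n$. Then there is a continuous quadratic form $q$ on $\X$, constant on each line parallel to $a$, such that for all $n$ and all $\epsilon\ge\epsilon_n$ the number
$$t_{n,\epsilon}=\max\{t:\ \epsilon m_n+ta\in\epsilon\B\}$$
satisfies $0\le t_{n,\epsilon}<\epsilon^2q(e_n)$.
\end{lemma}

\begin{proof}
From \eqref{eq:flat} we get $0<\|e_n\|\le1$ and $|\langle u_n^*,e_n\rangle|\le1-\|m_n\|\le\kappa_n\|e_n\|$. If $|t|\le\|e_n\|/2$, then $\|e_n-ta\|\ge\|e_n\|/2$. If $|t|>\|e_n\|/2$, applying $u_n^*$ gives $\|e_n-ta\|\ge(\beta_n/2-\kappa_n)\|e_n\|$. Thus $\dist(e_n,\R a)\ge\beta_n\|e_n\|/4$.

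By the Hahn--Banach theorem there are $z_n^*\in\X^*$ of norm one with $\langle z_n^*,a\rangle=0$ and $\langle z_n^*,e_n\rangle\ge\beta_n\|e_n\|/4$. Define
$$q(x)=\sum_{n\ge1}2^{-n}\langle z_n^*,x\rangle^2,$$
so that $q(e_n)\ge2^{-n-4}\beta_n^2\|e_n\|^2$. Clearly $t_{n,\epsilon}\ge0$. Applying $u_n^*$ to $\epsilon m_n+t_{n,\epsilon}a\in\epsilon\B$ gives
$$\beta_nt_{n,\epsilon}\le\epsilon(1-\|m_n\|)<\epsilon\kappa_n\|e_n\|^2\le\epsilon\epsilon_n\beta_nq(e_n)\le\epsilon^2\beta_nq(e_n),$$
as required.
\end{proof}

For the point $\bar x=\epsilon m_n+t_{n,\epsilon}a$ we have $q(\bar x)=q(\epsilon m_n)$. Hence
\begin{equation}\label{eq:par}
\tfrac12q(\epsilon(m_n+e_n))+\tfrac12q(\epsilon(m_n-e_n))=q(\bar x)+\epsilon^2q(e_n).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:conv1}]
Theorem \ref{thm:main} and Proposition \ref{pro:reg} show that $(a)$ implies $(b)$. For the converse we construct counterexamples with $x_0=\nullv$, $\W=\R$ and $K=\R_+$.

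If $\X$ is not reflexive, James' theorem (see \cite{Megg98}) provides $h\in\X^*$ that does not attain its norm. With $\Y=\{\nullv\}$ the problem is regular, and no localization has a solution.

Suppose now that the condition of Definition \ref{def:lqg} fails at $u\in\Sph$. Then \eqref{eq:flat} can be satisfied with $\|m_n\pm e_n-u\|\le\epsilon_n$. In particular $\|m_n-u\|\le\epsilon_n$, so $\langle u_n^*,u\rangle\ge1-2\epsilon_n\ge\beta_n$. Let $q$ be given by Lemma \ref{lem:shear} with $a=u$.

Choose $u^*\in\X^*$ with $\|u^*\|=\langle u^*,u\rangle=1$. Put $\Y=\ker u^*$ and $Px=x-\langle u^*,x\rangle u$, so that $\|Pm_n\|\le2\epsilon_n$. Let $\chi$ be a smooth real function, with support in $(1/4,2)$ and equal to $1$ on $[1/2,1]$. Define $\psi:\R\to\Y$ by
$$\psi(s)=\sum_{n\ge1}\chi(s/\epsilon_n)\,\epsilon_nPm_n.$$
The summands have disjoint supports. Hence $\psi(s)=O(s^2)$, $\psi'(s)=O(|s|)$, and $\psi''$ is bounded on $\R\setminus\{0\}$. So $\psi$ is $\CII$, with $\psi(0)=\psi'(0)=\nullv$. Moreover, $\psi=\epsilon_nPm_n$ on $[\epsilon_n/2,\epsilon_n]$. Consider the data
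$$h(x)=\langle u^*,x\rangle+q(x),\qquad g(x)=Px-\psi(\langle u^*,x\rangle),\qquad C=\{\nullv\}.$$
They are $\CII$, and $\FDer(h,g)(\nullv)=(u^*,P)$ is an isomorphism. The feasible region is the curve $s\mapsto su+\psi(s)$, where $s=\langle u^*,x\rangle$. Along it $h$ equals $s+q(\psi(s))$, which is strictly increasing for small $|s|$.

Take $n$ large, $\epsilon=\epsilon_n$, $t=t_{n,\epsilon}$, $\bar x=\epsilon m_n+tu$ and $x^\pm=\epsilon(m_n\pm e_n)$. These three points lie in $\epsilon\B$, and $u^*$ takes values in $[\epsilon/2,\epsilon]$ at each of them. Therefore
$$g(\bar x)=\nullv,\qquad g(x^\pm)=\pm\epsilon Pe_n.$$
A feasible point of $\epsilon\B$ with a larger parameter $s$ than $\bar x$ would have $s\in[\epsilon/2,\epsilon]$. It would thus be of the form $\bar x+t'u$ with $t'>0$, contrary to the definition of $t$. So $\bar x$ is the only solution to the $\epsilon$-localization. However, by \eqref{eq:par}, for every $y^*\in\Y^*$,
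$$\tfrac12\Lagr(1,y^*;x^+)+\tfrac12\Lagr(1,y^*;x^-)-\Lagr(1,y^*;\bar x)=\epsilon^2q(e_n)-t>0.$$
Hence $\bar x$ is not supported, and $(b)$ fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv2}]
Condition $(a)$ implies $(b)$ by Theorem \ref{thm:front} and Proposition \ref{pro:reg}. That it implies $(c)$ is the convexity principle of \cite{Uder13a} (see also \cite[Theorem 2.2]{Uder13}).

Suppose that $(a)$ fails. Then \eqref{eq:flat} can be satisfied. Multiplying $m_n$ and $e_n$ by a factor slightly smaller than one, we may also assume $\|m_n\pm e_n\|<1$. Note that $m_n\ne\nullv$, and put $b_n=m_n/\|m_n\|$. We choose signs as in the proof of the uniform boundedness theorem in \cite{Soka11}. Replacing successively $(m_n,u_n^*)$ by $(-m_n,-u_n^*)$ where necessary, we arrange that $\langle u_n^*,\sum_{j<n}3^{-j}b_j\rangle\ge0$ for all $n$. Then $a=\sum_{j\ge1}3^{-j}b_j\in\B$ satisfies
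$$\langle u_n^*,a\rangle\ge3^{-n}-\sum_{j>n}3^{-j}=\tfrac12\,3^{-n}\ge\beta_n.$$
With $q$ from Lemma \ref{lem:shear}, let
$$h(x)=x+q(x)a.$$
Its derivative at $\nullv$ is the identity, and its inverse is $w\mapsto w-q(w)a$. Consider the regular problem with this objective, $x_0=\nullv$, $\W=\X$, $K=\R_+a$ and $\Y=\{\nullv\}$.

Given any $\epsilon>0$, choose $n$ with $\epsilon_n\le\epsilon$. Put $\bar x=\epsilon m_n+t_{n,\epsilon}a$ and $x^\pm=\epsilon(m_n\pm e_n)$. Since $h$ is injective and $h(\bar x+sa)=h(\bar x)+sa$, no point $h(\bar x)+sa$ with $s>0$ belongs to $h(\epsilon\B)$. Thus $\bar x$ solves the $\epsilon$-localization. By \eqref{eq:par},
\begin{equation}\label{eq:mid}
\tfrac12h(x^+)+\tfrac12h(x^-)=h(\bar x)+\big(\epsilon^2q(e_n)-t_{n,\epsilon}\big)a,
\end{equation}
and the coefficient of $a$ is positive. So this midpoint is outside $h(\epsilon\B)$, although $\|x^\pm\|<\epsilon$. This disproves $(c)$ and proves the last assertion of the theorem.

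If $\bar x$ were supported by some $w^*\in K_1^\oplus$, then \eqref{eq:mid} would give $\langle w^*,a\rangle\le0$, hence $\langle w^*,a\rangle=0$. In that case $w^*\circ h=w^*$, and $\langle w^*,\bar x\rangle=\epsilon\langle w^*,m_n\rangle<\epsilon$. So $\bar x$ would not maximize $w^*\circ h$ over $\epsilon\B$. Hence $(b)$ fails as well.
\end{proof}

\begin{remark}
(i) The last mapping $h$ has a constant second derivative, and its inverse is Lipschitz on bounded sets. Its restriction to the open unit ball is therefore second order Lipschitz and Lipschitz-open in the sense of \cite{BBPP12}. Consequently, if all mappings with these two properties from open subsets of $\X$ to $\X$ are locally convex, then $\X$ has modulus of convexity of power type 2, and in particular is superreflexive. This answers both parts of \cite[Problem 5.1]{BBPP12} affirmatively.

(ii) In the space of Example \ref{ex:space} the convexity principle fails, while Theorem \ref{thm:main} applies.
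\end{remark}

\section{An application to welfare economics}\label{Sect:5}

\subsection{The model and its assumptions}

The exchange economy of \cite[Section 4]{Uder13} has consumption sets with nonempty interior. This excludes the positive cone of an infinite-dimensional $L^p$ space. We treat a lattice version of the model which includes that case.

There are consumers $i=1,\dots,n$. The commodity space $\X$ is a Banach lattice satisfying the quadratic growth condition, and $\X^n$ carries the $2$-norm. Given an aggregate endowment $\omega\in\X_+$, the feasible allocations form the set
$$\mathcal A=\Big\{\bx=(x_1,\dots,x_n)\in\X_+^n:\ \sum_ix_i\le\omega\Big\}.$$
Fix $\bx_0\in\mathcal A$ with $\sum_ix_{0,i}=\omega$. Each utility function $u_i$ is assumed to be Lipschitz and semiconcave on a ball around $x_{0,i}$, and nondecreasing on the intersection of this ball with $\X_+$.

For $\bar\bx\in\mathcal A$ near $\bx_0$, put $\eta_i=\|\bar x_i-x_{0,i}\|$. Adapting the notion of localized economy in \cite{Uder13}, we call $\bar\bx$ a {\em localized equilibrium} if there is a nonzero positive price $p\in\X^*$ such that $\langle p,\sum_i\bar x_i-\omega\rangle=0$ and each $\bar x_i$ is the unique maximizer of $u_i$ over the budget set
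$$\{z\in\X_+\cap\ball{x_{0,i}}{\eta_i}:\ \langle p,z\rangle\le\langle p,\bar x_i\rangle\}.$$

\subsection{Localized equilibria}

\begin{theorem}
Suppose that there are $\sigma>0$ and allocations $\bx^k\in\mathcal A\setminus\{\bx_0\}$, converging to $\bx_0$, such that
\begin{equation}\label{eq:gain}
\max_i\big(u_i(x_i^k)-u_i(x_{0,i})\big)\ge\sigma\|\bx^k-\bx_0\|,\quad\forall k.
\end{equation}
Then, for all sufficiently small $\epsilon$, the set $\mathcal A\cap\ball{\bx_0}{\epsilon}$ has a Pareto optimal element that lies on $\bd\ball{\bx_0}{\epsilon}$ and is a localized equilibrium. If \eqref{eq:gain} holds with the minimum in place of the maximum, then every Pareto optimal element of that set has these properties.
\end{theorem}

\begin{proof}
The quadratic growth condition is equivalent to the existence of $\kappa'>0$ such that
$$\|(x+z)/2\|^2+\kappa'\|x-z\|^2\le(\|x\|^2+\|z\|^2)/2,\quad\forall x,z\in\X$$
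(see \cite{BaCaLi94}). Summing over coordinates shows that $\X^n$ inherits it. Set
$$h(\bx)=(u_i(x_i))_{i=1}^n,\quad K=\R^n_+,\quad g(\bx)=\Big(\bx,\sum_ix_i-\omega\Big),\quad C=\X_+^n\times(-\X_+).$$
Hypothesis $({\bf H}_1)$ is clear.

To check $({\bf H}_2)$, take $\bx\in\X^n$ and let $s=(\sum_ix_i^+-\omega)^+$, where the superscripts now denote positive and negative parts. Since $0\le s\le\sum_ix_i^+$, the Riesz decomposition property gives $s=\sum_is_i$ with $0\le s_i\le x_i^+$. The allocation with components $z_i=x_i^+-s_i$ is feasible, and
$$\|z_i-x_i\|\le\|x_i^-\|+\|s\|\le\|x_i^-\|+\sum_j\|x_j^-\|+\Big\|\Big(\sum_jx_j-\omega\Big)^+\Big\|.$$
As $\dist(x,\X_+)=\|x^-\|$ for every $x\in\X$, this is the required error bound.

Condition \eqref{eq:gain} gives $\overline\sigma>0$, and its version with the minimum gives $\underline\sigma>0$. Let $\bar\bx$ be the solution provided by Theorem \ref{thm:main} in the first case. In the second case let it be any solution, and use Theorem \ref{thm:front}. Write the multipliers as $w^*=(\mu_1,\dots,\mu_n)$ and $y^*=(q_1,\dots,q_n,-p)$. By \eqref{eq:mult}, the functionals $q_i$ and $p$ are positive, $\langle q_i,\bar x_i\rangle=0$, and $\langle p,\sum_i\bar x_i-\omega\rangle=0$.

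Replacing $\bar x_i$ by a point $z$ of the $i$-th budget set keeps the allocation in $\ball{\bx_0}{\epsilon}$. So \eqref{eq:growth} yields
$$\mu_i\big(u_i(z)-u_i(\bar x_i)\big)\le\langle p,z-\bar x_i\rangle-\langle q_i,z\rangle-\frac c\epsilon\|z-\bar x_i\|^2\le-\frac c\epsilon\|z-\bar x_i\|^2.$$
Since $\mu_i\ge0$, it follows that $u_i(z)<u_i(\bar x_i)$ whenever $z\ne\bar x_i$.

It remains to show that $p$ is nonzero. If it vanished, the point $x_{0,i}+|\bar x_i-x_{0,i}|\ge\bar x_i$ would belong to the $i$-th budget set. By monotonicity and uniqueness it would equal $\bar x_i$, so that $\bar x_i\ge x_{0,i}$ for all $i$. Together with $\sum_i\bar x_i\le\sum_ix_{0,i}$, this would give $\bar\bx=\bx_0$, contradicting $\|\bar\bx-\bx_0\|=\epsilon$.
\end{proof}

Because of the quadratic term in \eqref{eq:growth}, no cheaper-point assumption is needed, and the radii $\eta_i$ may vanish. The use of an error bound is also essential to this argument. Robinson's qualification $\nullv\in\inte(g(\bx_0)+\FDer g(\bx_0)\X^n-C)$ amounts here to $\omega\in\inte\X_+$, which never holds in an infinite-dimensional $L^p$ space with $1<p\le2$.

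\end{document}
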